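# A SHORT PROOF OF BONNANS' THEOREM ON THE UNITY STEPSIZE IN EXACT PENALTY METHODS: EQUALITY-CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

## RESUME

Nous simplifions la preuve du théorème de convergence de la méthode de pénalisation exacte de Bonnans, pour des contraintes d'égalité et des approximations du hessien bornées et uniformément définies positives. Ce théorème comprend une alternative globale et un résultat local : le pas unité finit par être accepté si les itérés convergent vers un point régulier vérifiant les conditions suffisantes du second ordre et si les directions sont superlinéaires. Deux énoncés du rapport original sont rectifiés.

## ABSTRACT

We simplify the proof of the convergence theorem for Bonnans' exact penalty method, for equality constraints and bounded, uniformly positive definite Hessian approximations. The theorem consists of a global alternative and a local result: the unity stepsize is eventually accepted if the iterates converge to a regular point satisfying the second-order sufficiency conditions and the quadratic programs give superlinear directions. The underlying local estimate is obtained under a weaker condition on the penalty parameters. Two statements of the original report, an order of quantifiers and a misprinted inequality, are corrected, and examples show that this is necessary.

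## I - INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, $m\le n$, be of class $C^3$. The problem under study is

$$\text{Min } f(x),\qquad g(x)=0. \tag{1.1}$$

The columns of $\nabla g(x)$ are the gradients of the constraints. The solutions $\bar x$ of interest are regular,

$$\operatorname{rank}\nabla g(\bar x)=m, \tag{1.2}$$

and so have a multiplier $\bar\lambda$:

$$\nabla f(\bar x)+\nabla g(\bar x)\bar\lambda=0,\qquad g(\bar x)=0. \tag{1.3}$$

Given a point $x^k$ and a symmetric positive definite matrix $H^k$, we write $d^k$ and $\lambda^k$ for the solution and the multiplier, when they exist, of

$$\text{Min } \nabla f(x^k)^td+\tfrac12 d^tH^kd,\qquad g(x^k)+\nabla g(x^k)^td=0. \tag{1.4}$$

Let $|\cdot|$ be the Euclidean norm. When $x^k\to\bar x$, the directions are called superlinear if

$$|x^k+d^k-\bar x|\,/\,|x^k-\bar x|\to0. \tag{1.5}$$

Fix a norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\|\cdot\|_{\mathcal D}$. A line search on $f+r\|g\|$, as in S.P. Han [11], can reject the point $x^k+d^k$ in spite of (1.5) (N. Maratos [12]). The remedies include correcting the step (D.Q. Mayne, E. Polak [13]), giving up monotonicity (R.M. Chamberlain et al. [7]), and adding curvature terms to the test (A.S. Berahas et al. [2]). J.F. Bonnans [3] uses instead the function

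$$\theta_{p,r}(x)=f(x)+p^tg(x)+r\|g(x)\|,$$

and adapts $p$ and $r$ along the iterations. His main result [3, Theorem 3.1] describes the global and local behaviour of this method. It rests on a local estimate [3, Theorem 2.1]. We prove both, keeping his algorithm and his theorem numbers, and using none of his lemmas. There are three simplifications.

- In [3], the actual and the predicted decrease are bounded in two separate lemmas through a quadratic augmented Lagrangian, and the constants are then matched. Here we subtract half of the predicted decrease from the actual one before estimating anything. The Hessian cancels, and the penalty term at $x^k$ is left with a favourable sign.
- In the global analysis, the single inequality (3.9) replaces a case distinction and an appeal to a proof of J.F. Bonnans, D. Gabay [5].
- In the local analysis, [3] obtains unit steps along a subsequence and propagates them by induction. Here the single estimate (3.11) holds along the whole sequence, and no induction is needed.

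Two statements of [3] are false as printed. Remarks 2.1 and 3.1 give the corrections and the counterexamples. The assertion that the algorithm ends up taking unit steps is unaffected.

The closest later treatments are the journal version [4] and the book of J.F. Bonnans et al. [6]. As we recall it, the unit-step theorem of [6] assumes a lower bound on $(d^k)^tH^kd^k$ in terms of an augmented Hessian, which (1.5) does not imply. We did not have these two texts at hand, so our detailed comparisons are with [3].

Several ingredients are classical. For smooth merit functions, the acceptance of superlinear steps by an Armijo test with constant below $1/2$ is well known (J.E. Dennis, J.J. Moré [9], F. Facchinei [10]; see also M.J.D. Powell, Y. Yuan [14]). Inequality (2.2) is a variant of the lemma of Finsler and Debreu [8], and (3.10) is the usual error bound for (1.3). The comparison of $\theta_{p,r}$ with a Lagrangian at $\bar\lambda$ comes from [3].

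Paragraph II contains the local estimate, and paragraph III the convergence theorem.

## II - A LOCAL PROPERTY OF THE PENALTY FUNCTIONS

Let $(\bar x,\bar\lambda)$ satisfy (1.2) and (1.3). Put $L=f+\bar\lambda^tg$ and $H_0=\nabla^2L(\bar x)$. The second-order sufficiency condition reads

$$v^tH_0v>0\quad\text{whenever } v\ne0,\ \nabla g(\bar x)^tv=0. \tag{2.1}$$

It provides constants $a>0$ and $K\ge0$ such that

$$v^tH_0v+K|v|\,\|\nabla g(\bar x)^tv\|\ge a|v|^2\qquad\text{for all } v\in\mathbb R^n. \tag{2.2}$$

Indeed, choose $a>0$ with $v^tH_0v>a$ for the unit vectors of $\ker\nabla g(\bar x)^t$. On the compact set of unit vectors with $v^tH_0v\le a$, the quantity $\|\nabla g(\bar x)^tv\|$ is bounded away from zero, so any large $K$ will do.

Given $x^k$, $p^k$ and $r^k>0$, write $\theta_k=\theta_{p^k,r^k}$. Let $\tilde\theta_k$ be the convex function obtained from $\theta_k$ by linearizing $f$ and $g$ at $x^k$:

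$$\tilde\theta_k(x^k+d)=f(x^k)+\nabla f(x^k)^td+(p^k)^ty+r^k\|y\|,\qquad y=g(x^k)+\nabla g(x^k)^td.$$

The actual and the predicted decrease for the step $d^k$ are

$$R^k=\theta_k(x^k)-\theta_k(x^k+d^k),\qquad P^k=\theta_k(x^k)-\tilde\theta_k(x^k+d^k).$$

**Theorem 2.1**

*Assume (1.2), (1.3) and (2.1). There is a constant $C>0$ with the following property. If $x^k\to\bar x$, if (1.5) holds, and if for large $k$*

$$r^k\ge\|p^k-\bar\lambda\|_{\mathcal D}+K|x^k-\bar x|, \tag{2.3}$$

*then $P^k>0$ for large $k$, and*

$$R^k/P^k\ge\tfrac12-Cr^k-o(1). \tag{2.4}$$

*In particular, given $\varepsilon>0$, put $r^o=\varepsilon/(2C)$. There exists $k_o$ such that*

$$R^k\ge(\tfrac12-\varepsilon)P^k\qquad\text{whenever } k>k_o \text{ and } r^k<r^o. \tag{2.5}$$

**Proof**

We drop the index $k$, and set $e=x-\bar x$ and $N(y)=(p-\bar\lambda)^ty+r\|y\|$. Then $\theta=L+N\circ g$, and (2.3) gives

$$0\le K|e|\,\|y\|\le N(y)\le2r\|y\|. \tag{2.6}$$

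By (1.5), $d=-e+o(|e|)$. The constraint of (1.4) gives $\tilde\theta(x+d)=L(x)+\nabla L(x)^td$. For large $k$ it also gives $\|g(x+d)\|\le M|e|^2$, where $M>0$ depends only on $g$ near $\bar x$. Since $\nabla L(\bar x)=0$, expanding $L$ at $\bar x$ yields

$$P=e^tH_0e+N(g(x))+o(|e|^2),$$

$$R=\tfrac12e^tH_0e+N(g(x))-N(g(x+d))+o(|e|^2),$$

with remainders that do not involve $p$ or $r$. Hence, by (2.6),

$$R-\tfrac12P=\tfrac12N(g(x))-N(g(x+d))+o(|e|^2)\ge-(2Mr+o(1))\,|e|^2.$$

Moreover $g(x)=\nabla g(\bar x)^te+o(|e|)$, so (2.6) and (2.2) give $P\ge\frac a2|e|^2$ for large $k$. Dividing by $P$, we obtain (2.4) with $C=4M/a$. □

**Remark 2.1**

The hypotheses of [3, Theorem 2.1] are $r^k>(3+\gamma)\|p^k-\bar\lambda\|_{\mathcal D}$ for some $\gamma>0$, and $r^k/|x^k-\bar x|\to+\infty$. They imply (2.3). The conclusion there is (2.5), but with $r^o$ announced before $\varepsilon$.

That order cannot be kept. Take $f(x)=\frac12|x|^2$ and $g(x)=x_2-x_1^2$ on $\mathbb R^2$, so that $\bar x=0$ and $\bar\lambda=0$. Take $H^k=I$, $p^k=0$, $r^k=r>0$, and $x^k=(\tau,\tau^2)$ with $\tau=1/k$. Then

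$$x^k+d^k=\frac{\tau^2}{1+4\tau^2}\,(2\tau,-1),\qquad P^k=\tau^2+O(\tau^4),\qquad R^k=(\tfrac12-r)\tau^2+O(\tau^4).$$

All the hypotheses hold, and $R^k/P^k\to\frac12-r$. However small $r$ is, the inequality in (2.5) fails for $\varepsilon<r$ and large $k$. Thus $r^o$ must depend on $\varepsilon$, and the linear dependence in Theorem 2.1 is of the best possible order.

## III - GLOBAL AND SUPERLINEAR CONVERGENCE OF THE ALGORITHM

We first recall the method of [3].

**Algorithm 1**

0) The data are $x^1$, $p^1$, $r^1>0$, a symmetric positive definite $H^1$, $\beta\in\,]0,1[$ and $\sigma\in\,]0,1/2[$. Start with $k=1$.

1) Compute the unique minimizer $\tilde d^k$ of $\tilde\theta_k(x^k+d)+\frac12d^tH^kd$, and an associated multiplier $\tilde\lambda^k$. With $y^k=g(x^k)+\nabla g(x^k)^t\tilde d^k$, such pairs are characterized by the optimality conditions

$$\begin{cases}\nabla f(x^k)+\nabla g(x^k)\tilde\lambda^k+H^k\tilde d^k=0,\\ \|\tilde\lambda^k-p^k\|_{\mathcal D}\le r^k,\qquad(\tilde\lambda^k-p^k)^ty^k=r^k\|y^k\|.\end{cases} \tag{3.1}$$

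2) Put $x^{k+1}=x^k+\rho^k\tilde d^k$, where $\rho^k$ is the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ that passes the Armijo test [1], [7]

$$\theta_k(x^k)-\theta_k(x^k+\rho\tilde d^k)\ge\sigma\big(\theta_k(x^k)-\tilde\theta_k(x^k+\rho\tilde d^k)\big). \tag{3.2}$$

3) Choose a symmetric positive definite $H^{k+1}$. Compute $p^{k+1}$ and $r^{k+1}$ by (3.6) and (3.7) below, increase $k$, and return to 1). □

We need two consequences of (3.1). First, the predicted decrease $\tilde P^k=\theta_k(x^k)-\tilde\theta_k(x^k+\tilde d^k)$ equals

$$\tilde P^k=(\tilde d^k)^tH^k\tilde d^k+r^k\|g(x^k)\|-(\tilde\lambda^k-p^k)^tg(x^k), \tag{3.3}$$

and convexity gives

$$\theta_k(x^k)-\tilde\theta_k(x^k+\rho\tilde d^k)\ge\rho\tilde P^k,\qquad0\le\rho\le1. \tag{3.4}$$

So the line search terminates: either $\tilde d^k=0$, or $\tilde P^k>0$ while $\theta_k-\tilde\theta_k$ is $O(\rho^2)$ at $x^k+\rho\tilde d^k$. Second,

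$$\operatorname{rank}\nabla g(x^k)=m\ \text{ and }\ \|\lambda^k-p^k\|_{\mathcal D}\le r^k\quad\Longrightarrow\quad(\tilde d^k,\tilde\lambda^k)=(d^k,\lambda^k), \tag{3.5}$$

because $(d^k,\lambda^k)$ then satisfies (3.1), whose solution is unique under the rank condition.

We come to the adaptation rules. Fix a norm $\|\cdot\|_U$ on $\mathbb R^n$ and positive constants $\alpha_1,\dots,\alpha_4$, with $\alpha_4<1$. Put

$$D^k=\|\nabla f(x^k)+\nabla g(x^k)\tilde\lambda^k\|_U+\|g(x^k)\|=\|H^k\tilde d^k\|_U+\|g(x^k)\|,$$

$$S^k=\max_{\ell\le k}1/D^\ell,\qquad S^0=S^1.$$

If $D^k=0$, a solution of (1.3) has been found and the algorithm stops. We consider infinite runs, so $D^k>0$ for all $k$.

Iteration $k$ is called a *reset* if $S^k-S^{k-1}>\alpha_1$ or $S^k\ge(1+\alpha_2)S^{j(k-1)}$. Here $j(k)$ is the last reset not later than $k$, or $1$ if there is none. The rule for $p$ is

$$p^{k+1}=\tilde\lambda^k\ \text{ if $k$ is a reset},\qquad p^{k+1}=p^k\ \text{ otherwise}. \tag{3.6}$$

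Let $i$ be the last index before $k$ with $\phi^i\ne0$, or $1$ if there is none. Put $\phi^k=S^k-S^i$ if this number exceeds $1$ and $\rho^k\ne1$, and $\phi^k=0$ otherwise. Starting from $r_2^1=r^1$, the rule for $r$ is

$$\begin{cases}r_1^{k+1}=(3+\alpha_3)\max\big(\|\tilde\lambda^k-p^k\|_{\mathcal D},\ \min(1,(D^k)^{\alpha_4})\big),\\ r_2^{k+1}=\max\big(r_1^{k+1},\ r_2^k-\phi^k,\ \tfrac12r_2^k\big),\\ r^{k+1}=\min\{10^q\ ;\ q\in\mathbb Z,\ 10^q\ge r_2^{k+1}\}.\end{cases} \tag{3.7}$$

The middle line covers both cases of [3, (3.14ii)], since $\phi^k=0$ when $\rho^k=1$.

**Lemma 3.1**

*a) If $\{S^k\}$ is bounded, then for large $k$, $p^k$ is constant and $\phi^k=0$.*

*b) If $S^k\to+\infty$, then $j(k)\to+\infty$ and, for large $k$,*

$$p^{k+1}=\tilde\lambda^{j(k)},\qquad D^{j(k)}\le(1+\alpha_2)/S^k. \tag{3.8}$$

*c) If $S^k\to+\infty$, $r_1^k\to0$, and $\rho^k\ne1$ infinitely often, then $r^k\to0$.*

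**Proof**

a) The nondecreasing sequence $S^k$ gains at least $\min(\alpha_1,\alpha_2S^1)$ from one reset to the next. It gains at least $1$ from one nonzero $\phi^k$ to the next.

b) By construction $S^k<(1+\alpha_2)S^{j(k)}$ for every $k$, so $j(k)\to+\infty$. The same inequality, at $k-1$, shows that $k$ is not a reset when $S^k=S^{k-1}$. Hence $S^j=1/D^j$ at every reset $j$, and (3.8) follows.

c) We have $\phi^k>1$ infinitely often. Otherwise the index $i$ would stop changing, and any large $k$ with $\rho^k\ne1$ would change it again. Fix $\eta>0$ and put $w^k=\max(r_2^k,\eta)$. For large $k$,

$$w^{k+1}\le\max(\eta,\ w^k-\phi^k,\ w^k/2)\le w^k.$$

The limit $w$ therefore satisfies $w\le\max(\eta,w-1,w/2)$, which forces $w=\eta$. As $\eta$ is arbitrary, $r^k\le10\,r_2^k\to0$. □

**Theorem 3.1**

*Let $\{x^k\}$ be generated by Algorithm 1, with $\{H^k\}$ and $\{(H^k)^{-1}\}$ bounded.*

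*a) At least one of the following holds:*

*(i) $\liminf D^k=0$.*

*(ii) For large $k$, $(p^k,r^k)$ has a constant value $(p,r)$ and $r>\|\tilde\lambda^k-p\|_{\mathcal D}$; moreover $\theta_{p,r}(x^k)\to-\infty$.*

*(iii) $\{x^k\}$ is bounded and has a limit point at which $\operatorname{rank}\nabla g<m$.*

*(iv) The sequences $\{x^k\}$, $\{r^k\}$ and $\{\tilde\lambda^k\}$ are all unbounded.*

*b) Suppose that $x^k\to\bar x$, that (1.2), (1.3) and (2.1) hold at $\bar x$, and that (1.5) holds. Then $\rho^k=1$ and $x^{k+1}=x^k+d^k$ for large $k$, and the convergence is superlinear.*

**Proof**

All the estimates below are meant for large $k$.

a) Suppose that (i) fails, so that $\inf D^k>0$ and $\{S^k\}$ is bounded. By Lemma 3.1 a), $p^k=p$ and $r_2^{k+1}=\max(r_1^{k+1},r_2^k)$. Thus $r^k$ is nondecreasing, and $r^{k+1}\ge3\|\tilde\lambda^k-p\|_{\mathcal D}$.

*Suppose that $\{\tilde\lambda^k\}$ is unbounded.* Then $r^k\to+\infty$. If neither (iii) nor (iv) holds, $x^k$ ends up in a compact set on which $\nabla g$ has rank $m$. The multipliers

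$$\lambda^k=\big(\nabla g(x^k)^t(H^k)^{-1}\nabla g(x^k)\big)^{-1}\big(g(x^k)-\nabla g(x^k)^t(H^k)^{-1}\nabla f(x^k)\big)$$

are then bounded, and (3.5) gives $\tilde\lambda^k=\lambda^k$. This is a contradiction.

*Suppose that $\{\tilde\lambda^k\}$ is bounded.* Then $r^k$ is a bounded nondecreasing sequence of powers of ten, so it takes a final value $r\ge3\|\tilde\lambda^k-p\|_{\mathcal D}$. By (3.3),

$$\tilde P^k\ge(\tilde d^k)^tH^k\tilde d^k+\tfrac23r\|g(x^k)\|.$$

Since $\inf D^k>0$, the sum $|\tilde d^k|+\|g(x^k)\|$ is bounded away from zero. Hence, for some $c>0$,

$$\tilde P^k\ge c\,(1+|\tilde d^k|^2). \tag{3.9}$$

By (3.2) and (3.4), iteration $k$ decreases $\theta_{p,r}$ by at least $\sigma\rho^k\tilde P^k$. If (ii) fails, it follows that $\sum\rho^k(1+|\tilde d^k|^2)<+\infty$. Then $\rho^k\to0$ and $\sum\rho^k|\tilde d^k|<+\infty$. So $\{x^k\}$ is bounded, and by (3.1) so is $\{\tilde d^k\}$.

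Taylor's formula now gives $M'>0$, independent of $k$, such that $\theta_k-\tilde\theta_k\le M'\rho^2$ at $x^k+\rho\tilde d^k$ for $0\le\rho\le1$. By (3.4) and (3.9), every such $\rho$ not exceeding $(1-\sigma)c/M'$ passes the test (3.2). This contradicts $\rho^k\to0$.

b) The hypotheses exclude (ii), (iii) and (iv). Hence (i) holds, and $S^k\to+\infty$.

There is a constant $\kappa$ such that, for $x$ near $\bar x$ and for every $\lambda$,

$$|x-\bar x|+\|\lambda-\bar\lambda\|_{\mathcal D}\le\kappa\big(\|\nabla f(x)+\nabla g(x)\lambda\|_U+\|g(x)\|\big). \tag{3.10}$$

Indeed, by Taylor's formula the residual $\big(\nabla L(x)+\nabla g(x)(\lambda-\bar\lambda),\ g(x)\big)$ is the image of $(x-\bar x,\lambda-\bar\lambda)$ under a matrix that depends on $x$ only. As $x\to\bar x$, this matrix tends to

$$\begin{pmatrix}H_0&\nabla g(\bar x)\\ \nabla g(\bar x)^t&0\end{pmatrix}.$$

The limit is invertible: a vector $(v,\mu)$ of its kernel satisfies $\nabla g(\bar x)^tv=0$ and $v^tH_0v=0$, so $v=0$ by (2.1), and then $\mu=0$ by (1.2).

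Put $z^k=|x^k-\bar x|+\|p^k-\bar\lambda\|_{\mathcal D}$. Apply (3.10) at iteration $j(k)$, using (3.8), and at iteration $k$, using $\tilde d^k=O(D^k)$. This gives

$$\|p^{k+1}-\bar\lambda\|_{\mathcal D}=O(1/S^k),\qquad|x^{k+1}-\bar x|\le|x^k-\bar x|+|\tilde d^k|=O(D^k).$$

Thus $z^k\to0$ and, since $1/S^k\le D^k$, we have $z^{k+1}=O(D^k)$. But $r^{k+1}\ge\min(1,(D^k)^{\alpha_4})$, so $(z^k)^{\alpha_4}=O(r^k)$. As $\alpha_4<1$,

$$z^k=o(r^k). \tag{3.11}$$

In particular (2.3) holds.

By (1.5), the residual at $(x^k,\lambda^k)$ is $\|H^kd^k\|_U+\|g(x^k)\|=O(z^k)$. So (3.10) gives $\|\lambda^k-p^k\|_{\mathcal D}=O(z^k)$. By (3.11) and (3.5), $(\tilde d^k,\tilde\lambda^k)=(d^k,\lambda^k)$. Consequently $D^k$ and $\|\tilde\lambda^k-p^k\|_{\mathcal D}$ are both $O(z^k)$, and $r_1^k\to0$.

Suppose that $\rho^k\ne1$ infinitely often. Lemma 3.1 c) gives $r^k\to0$. Since $\sigma<1/2$, Theorem 2.1 then gives $R^k\ge\sigma P^k$ for all large $k$. This is the test (3.2) with $\rho=1$, a contradiction. Therefore $\rho^k=1$ and $x^{k+1}=x^k+d^k$ for large $k$, and (1.5) says that the convergence is superlinear. □

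**Remark 3.1**

In stating the algorithm we have made the evident corrections to [3]: $\tilde\theta^k(x)$ for $\tilde\theta^k(x^k)$ in its (3.1), $\tilde d^k$ for $d^k$ in its line search, and $\tilde\lambda^k$, $p^k$ for $\lambda^k$, $p^{k-1}$ in its (3.7).

Event (ii) is printed in [3] with $r>\|\tilde\lambda^k\|_{\mathcal D}$. The inequality derived in the proof there, [3, (3.15)], is the one we have stated, and the printed version is false. To see this, take $f(x)=-x_1-100x_2$, $g(x)=x_2$, $H^k=I$, $x^1=0$, $p^1=100$, $r^1=\alpha_3=1$, and Euclidean norms. Then $\tilde d^k=(1,0)$, $\rho^k=1$, $\tilde\lambda^k=100$ and $D^k=1$ for all $k$. Events (i), (iii) and (iv) fail, and yet $r^k=10<\|\tilde\lambda^k\|_{\mathcal D}$ for $k\ge2$.
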